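# The Sharp Relaxation Range of the Cyclic Projection Algorithm on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the constant relaxation parameters $\alpha$ for which the cyclic projection algorithm solves every convex feasibility problem with a nonempty bounded solution set, on every Hadamard manifold. For two sets the range is $0<\alpha\le 4/3$. For three or more sets it is $0<\alpha\le1$. The convergence proof needs no lower curvature bound. It replaces Fejér monotonicity, which can fail for every $\alpha>1$, by a Lyapunov function. For two intersecting sets and $1\le\alpha<4/3$, boundedness of the solution set is unnecessary if the manifold is symmetric or the sets are linearly regular. In the latter case the convergence is linear. The constant $4/3$ is sharp both among three-dimensional manifolds and among manifolds of positive definite matrices. On $N\times N$ matrices, $N\geq3$, the two-set algorithm can diverge whenever $\alpha>1+1/(1+2\cos(\pi/N))$.

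**Keywords:** Hadamard manifold; convex feasibility problem; projection algorithm; over-relaxation; positive definite matrices

**MSC:** 47J25; 53C20; 65K05; 90C25

## 1. Introduction

Let $M$ be a finite-dimensional Hadamard manifold, and let $C_1,\dots,C_m$ be closed geodesic convex subsets of $M$ that have a common point. The convex feasibility problem asks for a point of
$$C:=C_1\cap\dots\cap C_m .$$
The basic method visits the sets in turn and moves along the geodesic through the nearest point.

**Algorithm 1.1.** Given $x_0\in M$ and relaxation parameters $\alpha_n>0$, put $i_n:=(n \bmod m)+1$ and
$$x_{n+1}:=\exp_{x_n}\alpha_n\exp_{x_n}^{-1}P_{C_{i_n}}(x_n),\qquad n\ge0. \tag{1.1}$$

In Euclidean space this method converges for every constant $\alpha_n\equiv\alpha\in(0,2)$ [5, 11]. Over-relaxation, that is, $\alpha>1$, is the classical way to speed it up. For two lines meeting at a small angle $\vartheta$, the asymptotic contraction factor per sweep is $1-\frac{\alpha}{2-\alpha}\vartheta^2+O(\vartheta^4)$. Thus $\alpha=4/3$ needs about half as many iterations as $\alpha=1$.

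Wang, Li and Yao [18] studied the cyclic algorithm on Hadamard manifolds. Khammahawong and Kumam [14] introduced a two-step version, which for projections reads
$$y_n=\exp_{x_n}\beta_n\exp_{x_n}^{-1}P_{C_{i_n}}(x_n),\qquad x_{n+1}=\exp_{x_n}\alpha_n\exp_{x_n}^{-1}P_{C_{i_n}}(y_n). \tag{1.2}$$
They proved convergence theorems for parameters in $(0,1)$, and their experiments ran faster as the parameters grew. They also quote the algorithm of [18] with the Euclidean range $(0,2)$. This raises the question of how large the parameter may really be.

The case $\alpha=1$ is understood even in Hadamard spaces [1, 3, 15]. In constant curvature, reflections through convex sets are nonexpansive [10], so the Euclidean argument covers $(0,2)$. That argument does not extend to general Hadamard manifolds; see [6] for this obstacle on positive definite matrices. Geodesic over-relaxation has been analysed for operator scaling, with a data-dependent range of global convergence [16], and for proximal methods under strong quasiconvexity [9]. We know of no earlier proof that covers a fixed $\alpha>1$ in (1.1) for arbitrary convex sets on a general Hadamard manifold.

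Our purpose is to find the exact range. Call $\alpha>0$ *admissible for $m$ sets on $M$* if Algorithm 1.1 with $\alpha_n\equiv\alpha$ converges to a point of $C$, from every $x_0$, whenever $C$ is nonempty and bounded.

**Theorem 1.2.** *For $m\ge2$ and $\alpha>0$ the following are equivalent:*

(i) *$\alpha$ is admissible for $m$ sets on every Hadamard manifold;*

(ii) *$\alpha$ is admissible for $m$ sets on the manifold $\mathbb P_N$ of positive definite $N\times N$ matrices, for every $N$;*

(iii) *$\alpha$ is admissible for $m$ sets on every three-dimensional Hadamard manifold;*

(iv) *either $m=2$ and $\alpha\le4/3$, or $m\ge3$ and $\alpha\le1$.*

In particular, no convergence theorem for general Hadamard manifolds can cover $(0,2)$, even for two sets.

The positive half of the proof comes from (1.2). For projections, the point $y_n$ has no effect on $x_{n+1}$, so $\beta_n$ is at our disposal. We choose it so that $y_{n+1}$ can be compared with the preceding projection by convexity of the distance alone. The negative half constructs divergent orbits whose parameters approach the same constant $4/3$.

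Section 2 collects the geometric tools. Section 3 proves convergence for two sets, with variable parameters. Section 4 gives rates. Section 5 constructs the divergent examples and completes the proof of Theorem 1.2.

## 2. Preliminaries

Throughout, "convex" means geodesic convex. For $x,y\in M$ and $t\in\mathbb R$ we write
$$[x,y]_t:=\exp_x t\exp_x^{-1}y .$$
The segment from $x$ to $y$ is denoted by $[x,y]$.

**Proposition 2.1.** [2, 7] *The distance is convex on $M\times M$. For $x,y,u,v\in M$ and $t\in[0,1]$,*
$$d([x,y]_t,[x,u]_t)\le t\,d(y,u), \tag{2.1}$$
$$d^2(u,[x,y]_t)\le(1-t)d^2(u,x)+t\,d^2(u,y)-t(1-t)d^2(x,y), \tag{2.2}$$
$$d^2(x,u)+d^2(y,v)\le d^2(x,v)+d^2(y,u)+2d(x,y)d(u,v), \tag{2.3}$$
$$\|\exp_x^{-1}y-\exp_x^{-1}u\|\le d(y,u). \tag{2.4}$$

**Proposition 2.2.** [2, 7] *Let $Q$ be nonempty, closed and convex, and let $p\in Q$. Then $p=P_Q(x)$ if and only if*
$$\langle\exp_p^{-1}x,\exp_p^{-1}z\rangle\le0\qquad\forall z\in Q. \tag{2.5}$$
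*In that case $P_Q([x,p]_t)=p$ for $t\in[0,1]$, and*
$$d^2(x,p)+d^2(p,z)\le d^2(x,z)\qquad\forall z\in Q. \tag{2.6}$$

We use two standard facts on convex functions. First, a convex $\Psi:M\to\mathbb R$ has at each $p$ a subgradient $\zeta\in T_pM$, meaning that $\Psi(y)\ge\Psi(p)+\langle\zeta,\exp_p^{-1}y\rangle$ for all $y$ [17]. Second, if $\psi$ is convex and $1$-Lipschitz on a nonempty closed convex set $Q$, then
$$\Psi(x):=\inf_{y\in Q}\{\psi(y)+d(x,y)\} \tag{2.7}$$
is a $1$-Lipschitz extension of $\psi$ to $M$. It is convex because $d$ is jointly convex.

**Definition 2.3.** [5, 18] The family $\{C_i\}$ is *linearly regular* with constant $\tau\ge1$ if $d(x,C)\le\tau\max_i d(x,C_i)$ for all $x\in M$. It is *boundedly linearly regular* if such a constant exists on each bounded set.

## 3. Over-relaxed Two-step Algorithm and Its Convergence

Unless stated otherwise, $m=2$ in Sections 3 and 4.

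**Algorithm 3.1.** Let $1\le\bar\alpha\le4/3$, $\{\alpha_n\}\subseteq[1,\bar\alpha]$, $\beta_0\in[0,\bar\alpha-1]$ and $x_0\in M$. For $n\ge0$ put $p_n:=P_{C_{i_n}}(x_n)$ and
$$y_n:=[x_n,p_n]_{\beta_n},\qquad x_{n+1}:=[x_n,P_{C_{i_n}}(y_n)]_{\alpha_n},\qquad \beta_{n+1}:=\frac{\alpha_n-1}{\alpha_n-\beta_n}. \tag{3.1}$$

The last quotient is nondecreasing in $\alpha_n$ and in $\beta_n$. By induction, $0\le\beta_n\le\bar\alpha-1\le1/3$ for all $n$. Hence $P_{C_{i_n}}(y_n)=p_n$, and $\{x_n\}$ is exactly the sequence of Algorithm 1.1.

For $n\ge1$ set
$$g_n:=d(p_n,p_{n-1}),\qquad b_n:=d(y_n,p_{n-1}),\qquad e_n:=d(p_{n+1},p_{n-1}),$$
$$w_n:=e_n+b_n,\qquad t_n:=d(x_n,p_n),\qquad r_n:=d(p_n,C).$$
Our Lyapunov function is
$$V_n:=g_n^2+b_n^2 .$$
When $\alpha_n\equiv1$ it reduces to the squared gap between successive projections, whose monotonicity is well known; see [15, Section 3] and, for proximal maps, [4].

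**Lemma 3.2.** *For every $n\ge1$ the following hold.*

(i) $V_{n+1}\le V_n-\frac12(4-3\bar\alpha)\,w_n^2$.

(ii) *If $V_{n+1}=V_n$ and $w_n>0$, then $b_{n+1}=b_n>0$ and $t_{n+1}^2\le t_n^2-9b_n^2$.*

(iii) $r_{n+1}\le r_n+w_n/3$ *and* $V_n\le6r_nw_n+7w_n^2$.

(iv) *Each of $d(x_n,C_1)$, $d(x_n,C_2)$ and $d(x_n,x_{n+1})$ is at most $4\sqrt{V_n}$.*

*Proof.* (i) The points $y_n$, $p_n$, $x_{n+1}$ lie on one geodesic, at the parameters $\beta_n$, $1$, $\alpha_n$. The definition of $\beta_{n+1}$ therefore gives
$$p_n=[x_{n+1},y_n]_{\beta_{n+1}},\qquad\text{while}\qquad y_{n+1}=[x_{n+1},p_{n+1}]_{\beta_{n+1}} .$$
By (2.1) and the triangle inequality through $p_{n-1}$,
$$b_{n+1}\le\beta_{n+1}\,d(p_{n+1},y_n)\le(\bar\alpha-1)\,w_n. \tag{3.2}$$

Since $m=2$, the points $p_{n-1}$ and $p_{n+1}$ belong to the same set, and $p_{n+1}$ is the projection of $y_{n+1}$ onto it. Thus (2.6) gives
$$d^2(y_{n+1},p_{n+1})+e_n^2\le d^2(y_{n+1},p_{n-1}).$$
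Inequality (2.3) with $(x,y,u,v)=(y_{n+1},p_n,p_{n-1},p_{n+1})$ gives
$$d^2(y_{n+1},p_{n-1})+g_{n+1}^2\le d^2(y_{n+1},p_{n+1})+g_n^2+2b_{n+1}e_n .$$
Adding these inequalities, we get $g_{n+1}^2\le g_n^2-e_n^2+2b_{n+1}e_n$. Hence
$$V_{n+1}-V_n\le-(e_n^2+b_n^2)+2b_{n+1}e_n+b_{n+1}^2. \tag{3.3}$$
Put $\lambda:=3(\bar\alpha-1)\in[0,1]$. By (3.2),
$$2b_{n+1}e_n+b_{n+1}^2\le\lambda\Big(\tfrac23w_ne_n+\tfrac19w_n^2\Big)=\lambda\Big(e_n^2+b_n^2-\tfrac29(e_n-2b_n)^2\Big). \tag{3.4}$$
Assertion (i) follows, because $1-\lambda=4-3\bar\alpha$ and $e_n^2+b_n^2\ge w_n^2/2$.

(ii) The hypotheses force $\bar\alpha=4/3$, $e_n=2b_n$, and equality throughout (3.2). Therefore
$$b_{n+1}=b_n>0,\qquad\beta_{n+1}=\tfrac13,\qquad d(p_{n+1},y_n)=e_n+b_n=3b_n .$$
So $p_{n-1}$ is an interior point of $[p_{n+1},y_n]$. By (2.5), the angle at $p_{n+1}$ between $x_{n+1}$ and $y_n$ is at least $\pi/2$. Then (2.4) gives $t_{n+1}^2+9b_n^2\le d^2(x_{n+1},y_n)$. Finally,
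$$d(x_{n+1},y_n)=(\alpha_n-\beta_n)t_n=3(\alpha_n-1)t_n\le t_n .$$

(iii) Let $z:=P_C(p_n)$. By (2.6) and (3.2),
$$r_{n+1}\le d(p_{n+1},z)\le d(y_{n+1},z)\le r_n+w_n/3 .$$
Since $d(y_n,p_{n+1})\le w_n$, we obtain $d(y_n,z)\le r_n+\frac43w_n$. Applying (2.6) to $y_n$ yields
$$d^2(y_n,p_n)\le\tfrac83r_nw_n+\tfrac{16}9w_n^2 .$$
As $g_n\le d(y_n,p_n)+b_n$, it follows that $V_n\le2d^2(y_n,p_n)+3b_n^2\le6r_nw_n+7w_n^2$.

(iv) We have $\frac23t_n\le d(y_n,p_n)\le g_n+b_n\le\sqrt{2V_n}$, so $t_n\le3\sqrt{V_n}$. Now use $d(x_n,p_{n-1})\le t_n+g_n$ and $d(x_n,x_{n+1})\le\frac43t_n$. ∎

The next lemma shows that Fejér monotonicity is restored in the final phase of the iteration. Part (ii) rests on a third-derivative estimate for the squared distance. Estimates of this kind were developed by Hirai, Nieuwboer and Walter [12]; we prove the form that we need.

**Lemma 3.3.** *Let $Q$ be closed and convex, $z\in Q$, $\alpha\in[1,4/3]$ and $x^+:=[x,P_Q(x)]_\alpha$. Then $d(x^+,z)\le d(x,z)$ in each of the following cases:*

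(i) *$d(x,z)\le\rho$, where $\rho>0$ depends only on $M$ and $z$;*

(ii) *$M$ is symmetric, its sectional curvature is at least $-\kappa^2$ with $\kappa>0$, and $\kappa\,d(x,Q)\le3/4$.*

*Proof.* We may assume $L:=d(x,Q)>0$. Let $c$ be the unit speed geodesic with $c(-L)=x$ and $c(0)=P_Q(x)$, and put $f(t):=\frac12d^2(c(t),z)$. By (2.5), $f'(0)\le0$. Suppose that
$$\max f''\le9\min f''\quad\text{on }[-L,L/3]. \tag{3.5}$$
Then Taylor's formula gives
$$f((\alpha-1)L)\le f(0)+\frac{L^2}{18}\max f''\le f(0)+\frac{L^2}2\min f''\le f(-L),$$
which is the assertion. It remains to verify (3.5).

(i) At $z$, the Hessian of $\frac12d^2(\cdot,z)$ is the identity. Choose $\rho$ so that its eigenvalues lie in $[1/3,3]$ on the ball $B(z,3\rho)$. Since $L\le\rho$, this ball contains $c([-L,L/3])$.

(ii) Let $\Gamma(t,s):=[z,c(t)]_s$ for $s\in[0,1]$. Put $T:=\partial_s\Gamma$, $J:=\partial_t\Gamma$ and $Y:=D_tJ$, and let a dot denote $D_s$. Then $\ddot J+R(J,T)T=0$, and $Y$ vanishes at $s=0$ and $s=1$. Also $\|J\|\le1$, since $\|J\|$ is convex in $s$.

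The form $\mathcal B(X,X'):=-\langle R(X,J)J,X'\rangle$ is symmetric, and $0\le \mathcal B(X,X)\le\kappa^2\|X\|^2$. The second variation formula reads
$$f''=\int_0^1\big(\|\dot J\|^2+\mathcal B(T,T)\big)\,ds>0 .$$
Differentiate in $t$, using $\nabla R=0$, $D_tT=\dot J$ and $D_t\dot J=\dot Y+R(J,T)J$. This gives
$$f'''=2\int_0^1\big(\langle\dot Y,\dot J\rangle-\langle R(J,T)T,Y\rangle\big)\,ds+4\int_0^1\mathcal B(T,\dot J)\,ds .$$
The first integrand equals $\partial_s\langle Y,\dot J\rangle$, so the first integral vanishes. By the Cauchy–Schwarz inequality for $\mathcal B$,
$$|f'''|\le4\kappa\int_0^1\sqrt{\mathcal B(T,T)}\,\|\dot J\|\,ds\le2\kappa f'' .$$
Thus $\max f''/\min f''\le e^{8\kappa L/3}\le e^2<9$ on $[-L,L/3]$. ∎

**Theorem 3.4.** *Let $C=C_1\cap C_2\neq\emptyset$, and let $\{x_n\}$ be generated by Algorithm 3.1.*

(i) *If $C$ is bounded, or more generally if $\{x_n\}$ is bounded, then $\{x_n\}$ converges to a point of $C$. The value $\bar\alpha=4/3$ is allowed.*

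(ii) *If $\bar\alpha<4/3$, then $d(x_n,C_i)\to0$ for $i=1,2$. Moreover, either $\{x_n\}$ converges to a point of $C$, or $d(x_n,x_0)\to\infty$.*

(iii) *If $\bar\alpha<4/3$ and $M$ is symmetric, then $\{x_n\}$ converges to a point of $C$.*

*Proof.* By Lemma 3.2(i), $V_n$ decreases to a limit $V_\infty\ge0$. We first observe that
$$\text{if }V_\infty=0\text{ and }z\text{ is a cluster point of }\{x_n\},\text{ then }x_n\to z\in C. \tag{3.6}$$
Indeed, $z\in C$ by Lemma 3.2(iv). By Lemma 3.3(i), $d(x_n,z)$ is nonincreasing from the first index at which it is at most $\rho$.

(i) Suppose that $C$ is bounded. The convex function $F:=\max_i d(\cdot,C_i)$ vanishes exactly on $C$. It has a positive minimum on a large sphere centred in $C$, so it grows at least linearly outside that sphere. Since $F(x_n)\le4\sqrt{V_1}$ for $n\geq 1$, the sequence $\{x_n\}$ is bounded.

Now let $\{x_n\}$ be bounded. Choose even indices $n_k\to\infty$ along which $x_{n_k}$, $\beta_{n_k}$ and, for each $j\ge0$, $\alpha_{n_k+j}$ converge. Run Algorithm 3.1 with the limiting data, and mark its quantities with a star. By continuity, $V_j^*=V_\infty$ for all $j\ge1$.

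If $w_1^*>0$, then Lemma 3.2(ii) and induction give $b_j^*=b_1^*>0$ and
$$(t_{j+1}^*)^2\le(t_1^*)^2-9j\,(b_1^*)^2\qquad\forall j\geq1 .$$
This is impossible. Hence $w_1^*=0$, and Lemma 3.2(iii) gives $V_\infty=V_1^*=0$. Now apply (3.6).

(ii) Lemma 3.2(i) gives $\sum w_n^2<\infty$, so $\liminf\sqrt n\,w_n=0$. Lemma 3.2(iii) and the Cauchy–Schwarz inequality give $r_n=O(\sqrt n)$. Therefore
$$V_\infty\le\liminf_{n\to\infty}\,(6r_nw_n+7w_n^2)=0 .$$
The assertions follow from Lemma 3.2(iv) and (3.6).

(iii) A symmetric space has bounded curvature. By (ii), Lemma 3.3(ii) applies to all sufficiently late steps. Hence $\{x_n\}$ is bounded, and (i) applies. ∎

The product space reformulation makes over-relaxation available for any number of sets.

**Corollary 3.5.** *Let $m$ be arbitrary and $C\ne\emptyset$. Apply Algorithm 3.1 in $M^m$ to the set $C_1\times\dots\times C_m$ and the diagonal. If $C$ is bounded, or if $M$ is symmetric and $\bar\alpha<4/3$, then the iterates converge to $(x,\dots,x)$ for some $x\in C$.*

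*Proof.* The product $M^m$ is a Hadamard manifold, and it is symmetric if $M$ is. The two sets intersect in the diagonal copy of $C$. Apply Theorem 3.4. ∎

## 4. Linear Convergence of the Over-relaxed Algorithm

Lemma 3.2 also gives rates, with constants that do not involve the curvature or the dimension.

**Theorem 4.1.** *Let $C\ne\emptyset$, and let $\{x_n\}$ be generated by Algorithm 3.1 with $\bar\alpha<4/3$.*

(i) *If $\{C_1,C_2\}$ is linearly regular with constant $\tau$, then $\{x_n\}$ converges to some $x\in C$, and*
$$d(x_n,x)\le\frac{4\sqrt{V_1}}{1-q}\,q^{\,n-1}\quad(n\ge1),\qquad q:=\Big(1-\frac{4-3\bar\alpha}{98\,\tau^2}\Big)^{1/2}.$$

(ii) *If $C$ is bounded or $M$ is symmetric, then $\max_i d(x_n,C_i)=o(n^{-1/2})$. If in addition $\{C_1,C_2\}$ is boundedly linearly regular, then the estimate in (i) holds for some $\tau$.*

*Proof.* (i) We have $r_n\le\tau g_n\le\tau\sqrt{V_n}$. Lemma 3.2(iii) then gives
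$$V_n\le6\tau\sqrt{V_n}\,w_n+7w_n^2 .$$
Since $\tau\ge1$, this forces $w_n\ge\sqrt{V_n}/(7\tau)$. Lemma 3.2(i) now yields $V_{n+1}\le q^2V_n$. By Lemma 3.2(iv), the steps and the distances to both sets are at most $4\sqrt{V_1}\,q^{n-1}$. Summing the steps proves (i).

(ii) By Theorem 3.4, $x_n$, $y_n$ and $p_n$ converge to the same point of $C$. Hence $R_n:=6r_n+7w_n\to0$. We may assume that $V_n>0$ for all $n$. From $V_n\le R_nw_n$ and Lemma 3.2(i),
$$\frac1{V_{n+1}}-\frac1{V_n}\ge\frac{V_n-V_{n+1}}{V_n^2}\ge\frac{4-3\bar\alpha}{2R_n^2}\longrightarrow\infty .$$
So $V_n=o(1/n)$, and Lemma 3.2(iv) gives the rate. Finally, the proof of (i) uses regularity only on the set $\{p_n\}$, which is bounded here. ∎

## 5. Examples Showing Sharpness

The manifold $\mathbb P_N$ of real symmetric positive definite matrices carries the distance
$$d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|,$$
where $\|\cdot\|$ is the Frobenius norm. It is a symmetric Hadamard manifold, and every invertible matrix $G$ acts on it isometrically by $G\cdot X:=GXG^T$ [7, Chapter II.10]. We write $o$ for the identity matrix of any size, so that $\exp_oY=e^Y$.

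We shall first write down a sequence and then build two convex sets around it. The following lemma will verify the projections.

**Lemma 5.1.** *Let $\Psi:M\to\mathbb R$ be convex and $1$-Lipschitz, let $0<\theta\le1$, and let $p$ be an interior point of $[x,p']$. Let $Q$ be the closed convex hull of a set $A\ni p$. Suppose that*
$$\Psi(p)-\Psi(p')\ge(1-\theta^2/2)\,d(p,p')$$
*and that $\Psi(y)+\theta\,d(y,p)\le\Psi(p)$ for all $y\in A$. Then $P_Q(x)=p$.*

*Proof.* The last inequality defines a closed convex set, so it holds on $Q$. Let $\zeta$ be a subgradient of $\Psi$ at $p$; then $\|\zeta\|\le1$. Let $\nu$ be the unit vector at $p$ pointing to $x$. The first hypothesis gives $\langle\zeta,\nu\rangle\ge1-\theta^2/2$, so $\|\zeta-\nu\|\le\theta$. For $y\in Q$,
$$\langle\nu,\exp_p^{-1}y\rangle\le\Psi(y)-\Psi(p)+\theta\,d(y,p)\le0 .$$
Now apply Proposition 2.2. ∎

Let $N\ge3$ and $\delta:=\pi/N$, and index rows and columns by $j\in\mathbb Z/N\mathbb Z$. For $i=0,1$ put
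$$E_i:=(-1)^i\sqrt{2/N}\,\operatorname{diag}\big(\cos((i-2j)\delta)\big)_j,\qquad W_i:=\sqrt{2/N}\,\operatorname{diag}\big(\sin((i-2j)\delta)\big)_j .$$
Each pair $(E_i,W_i)$ is an orthonormal basis of one and the same plane, the classical Coxeter plane of the symmetric group [13, §3.17]. The two bases are related by
$$E_{1-i}=-\cos\delta\,E_i+\sin\delta\,W_i,\qquad W_{1-i}=\sin\delta\,E_i+\cos\delta\,W_i. \tag{5.1}$$

Call the sets $\{j,i-j\}$ the *$i$-blocks*, and put
$$W:=\frac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S:=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad K:=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$
The matrix $E_i$ is scalar on each $i$-block. The matrix $W_i$ vanishes on the one-element $i$-blocks. On each two-element $i$-block $B$, suitably ordered, it equals $c_BW$, where $c_B>0$ and $\sum_Bc_B^2=1$.

Let $K_i$ be the block diagonal matrix that equals $K$ on the two-element $i$-blocks and $1$ on the others. It commutes with $E_i$, and
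$$S_i:=K_iW_iK_i^T=-K_i^TW_iK_i$$
has the blocks $c_BS$. From now on, subscripts of $E$, $W$, $S$, $K$ are read modulo $2$.

**Lemma 5.2.** *For all real diagonal matrices $A,A'$ and $i\in\{0,1\}$,*
$$d\big(K_i^T\cdot e^{-A},\,K_{i+1}\cdot e^{A'}\big)\ge\|A+A'\|-N .$$

*Proof.* The distance equals $\|\lambda\|$, where $\lambda_1\ge\dots\ge\lambda_N$ are twice the logarithms of the singular values of
$$G:=e^{A/2}K_iK_{i+1}e^{A'/2}.$$
For an index set $I$, the Cauchy–Binet formula gives
$$\det(K_iK_{i+1})_{II}=\sum_J\det(K_i)_{IJ}\det(K_{i+1})_{JI}.$$
A term can be nonzero only if $|I\cap B|=|J\cap B|$ for every $0$-block and every $1$-block $B$. Then $\chi:=\mathbf 1_I-\mathbf 1_J$ satisfies $\chi(j)=-\chi(-j)=\chi(j+1)$ and $\chi(0)=0$, so $J=I$. In this remaining term, each block contributes a factor $1$ or $2^{-1/2}$. Hence every principal minor of $K_iK_{i+1}$ is at least $2^{-N/2}$.

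Let $\mu_1\ge\dots\ge\mu_N$ be the diagonal entries of $A+A'$. The product of the $k$ largest singular values of $G$ dominates each of its $k\times k$ minors. Therefore
$$\sum_{j\le k}(\lambda_j-\mu_j)\ge-N\log2\quad(k<N),\qquad\sum_{j\le N}(\lambda_j-\mu_j)=0 .$$
Summation by parts gives
$$\langle\lambda-\mu,\mu\rangle\ge-N\log2\,(\mu_1-\mu_N)\ge-N\|\mu\| .$$
Hence $\|\lambda\|\ge\|\mu\|-N$. ∎

**Theorem 5.3.** *Let $N\ge3$ and*
$$1+\frac1{1+2\cos(\pi/N)}<\alpha\le2 .$$
*There are closed convex sets $C_1,C_2\subseteq\mathbb P_N$, whose intersection is compact with nonempty interior, and an initial point for which Algorithm 1.1 with $\alpha_n\equiv\alpha$ satisfies $d(x_n,C_{i_n})\to\infty$ at a geometric rate.*

*Proof.* Constants in $O(\cdot)$ do not depend on the indices $n$ and $k$.

**Step 1: parameters.** For $\phi\in(\delta/2,(\pi-\delta)/2)$ and $\Lambda>1$, put
$$\ell:=\frac{\sin(\phi+\delta)}{\sin\delta},\qquad\ell':=\frac{\Lambda\sin\phi}{\sin\delta},\qquad\varepsilon:=\ell-\frac{\ell+\ell'}\alpha,$$
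$$a:=\frac{\Lambda(\Lambda-\cos\delta)}{\Lambda^2-1},\qquad b:=\frac{\Lambda\sin\delta}{\Lambda^2-1},\qquad\mu_0:=\frac{a-\varepsilon\cos\phi}{b+\varepsilon\sin\phi}.$$
On the given interval, $\sin\phi/\sin(\phi+\delta)$ increases from $1/(1+2\cos\delta)$ to $1$. We can therefore fix $\phi$ so that the limit of $\varepsilon$ as $\Lambda\downarrow1$ lies in $(0,1/4)$. Since $a-b\tan(\delta/2)=\Lambda/(\Lambda+1)$,
$$\mu_0-\tan\frac\delta2=\frac{\frac\Lambda{\Lambda+1}-\varepsilon\big(\cos\phi+\sin\phi\tan\frac\delta2\big)}{b+\varepsilon\sin\phi}.$$
As $\Lambda\downarrow1$, the numerator eventually stays in $(0,1)$ and $b\to\infty$. Fix $\Lambda$ so close to $1$ that
$$0<\varepsilon<\tfrac14,\qquad\tan(\delta/2)<\mu_0<\tan\phi. \tag{5.2}$$

By (5.1),
$$H_n:=\sum_{k=-\infty}^n\Lambda^kE_k=\Lambda^n(aE_n+bW_n),$$
$$D_n:=\cos\phi\,E_n+\sin\phi\,W_n=-\cos(\phi+\delta)E_{n+1}+\sin(\phi+\delta)W_{n+1}. \tag{5.3}$$
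We also record the identities
$$\Lambda(1-\ell\cos\phi)=-\ell'\cos(\phi+\delta),\qquad\Lambda\ell\sin\phi=\ell'\sin(\phi+\delta). \tag{5.4}$$

**Step 2: the sequence.** Define geodesics of speed $\Lambda^n$ by
$$\xi_n(t):=e^{H_n/2}\cdot\exp\big(t\Lambda^n(-\cos\phi\,E_n+\sin\phi\,S_n)\big).$$
Put $v_n:=\xi_n(0)$ and $x_n:=\xi_n(\ell)$. The matrix $H_{n+1}-H_n=\Lambda^{n+1}E_{n+1}$ commutes with $S_{n+1}$. So (5.3) and (5.4) give
$$e^{-H_n/2}\cdot x_n=K_n^T\cdot e^{-\ell\Lambda^nD_n},\qquad e^{-H_n/2}\cdot x_{n+1}=K_{n+1}\cdot e^{\ell'\Lambda^nD_n}.$$
Together with Lemma 5.2, this shows that
$$d(x_n,v_n)=\ell\Lambda^n,\qquad d(v_n,x_{n+1})=\ell'\Lambda^n,\qquad d(x_n,x_{n+1})\ge(\ell+\ell')\Lambda^n-O(1). \tag{5.5}$$

**Step 3: product coordinates.** Let $M_i\subseteq\mathbb P_N$ consist of the matrices that are block diagonal for the $i$-blocks. It is closed and convex, and it splits isometrically as
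$$M_i=\mathcal E_i\times\prod_B\Sigma .$$
Here $\mathcal E_i$ is the Euclidean space of diagonal matrices that are scalar on each $i$-block, $B$ runs over the two-element $i$-blocks, and $\Sigma:=\{X\in\mathbb P_2:\det X=1\}$ is a hyperbolic plane.

The map $\Phi(u,r):=e^{uW/2}\cdot e^{rS}$ gives Fermi coordinates on $\Sigma$ about the axis $r=0$. For $n\equiv i \pmod 2$,
$$\xi_n(t)=\Big(\Lambda^n(a-t\cos\phi)E_i,\ \big(\Phi(c_Bb\Lambda^n,\ c_Bt\Lambda^n\sin\phi)\big)_B\Big). \tag{5.6}$$
The hyperbolic Pythagorean theorem gives, uniformly for $u,r\ge0$,
$$u+r-O(1)\le d(o,\Phi(u,r))\le u+r. \tag{5.7}$$

Consider the geodesic of $\Sigma$ that crosses $\Phi(u,\cdot)$ perpendicularly at $\Phi(u,1)$. It is ultraparallel to the axis, so the half-plane beyond it projects onto a bounded interval of the axis. Let $h_u$ be the distance to the other half-plane, which contains the axis. This function is convex and $1$-Lipschitz. For a constant $u_0$ and all $r\ge0$, uniformly in $u$,
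$$h_u(o)=0,\qquad h_u(\Phi(u,r))=r+O(1),\qquad h_u(\Phi(u',r))=0\ \text{ if }|u'-u|\ge u_0. \tag{5.8}$$

**Step 4: the sets.** Put
$$p_n:=[x_n,x_{n+1}]_{1/\alpha},\qquad p_n':=[x_n,x_{n+1}]_{\ell/(\ell+\ell')}.$$
For large $n$, the point $p_n$ is interior to $[x_n,p_n']$, and $d(p_n,p_n')\le\varepsilon\Lambda^n$.

Let $y$ be the point at fraction $s$ of the length of the broken path $x_n\to v_n\to x_{n+1}$. By (2.2) and (5.5),
$$d^2\big(y,[x_n,x_{n+1}]_s\big)\le s(1-s)\big((\ell+\ell')^2\Lambda^{2n}-d^2(x_n,x_{n+1})\big)=O(\Lambda^n).$$
In particular,
$$d(p_n,\xi_n(\varepsilon))=O(\Lambda^{n/2}),\qquad d(p_n',\xi_n(0))=O(\Lambda^{n/2}). \tag{5.9}$$

For a large even integer $n_0$ and $i=0,1$, let $C_{i+1}$ be the closed convex hull of
$$A_i:=\overline B(o,1)\cup\{p_k:\ k\ge n_0,\ k\equiv i \!\!\pmod 2\}.$$

**Step 5: $p_n$ is the projection of $x_n$.** Choose $\mu\in(0,\mu_0)$ so close to $\mu_0$ that
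$$\eta:=\cos\phi\,(\mu_0-\mu)(b+\varepsilon\sin\phi)\quad\text{satisfies}\quad0<2\eta\le\varepsilon\sin\phi\cos\phi\,(\tan\phi-\mu).$$
This is possible by (5.2). For $n\equiv i$ and $X=(Z,(X_B))\in M_i$, define
$$\psi_n(X):=\cos\phi\Big(-\langle Z,E_i\rangle+\sum_Bc_B\big[\mu\,d(o,X_B)+(\tan\phi-\mu)\,h_{c_Bb\Lambda^n}(X_B)\big]\Big).$$
This function is convex and vanishes at $o$. It is $1$-Lipschitz because $\cos^2\phi+\sin^2\phi\sum_Bc_B^2=1$. Let $\Psi_n$ be its extension (2.7).

Let $k,n\ge n_0$ be distinct and congruent to $i$. If $n_0$ is large, then $c_Bb|\Lambda^k-\Lambda^n|\ge u_0$ for every $B$. So (5.6)–(5.8) give
$$\psi_n(\xi_k(\varepsilon))\le-\eta\Lambda^k,$$
$$\psi_n(\xi_n(\varepsilon))=\big(-\eta+\varepsilon\sin\phi\cos\phi\,(\tan\phi-\mu)\big)\Lambda^n+O(1)\ge\eta\Lambda^n-O(1),$$
$$\psi_n(\xi_n(\varepsilon))-\psi_n(\xi_n(0))=\varepsilon\Lambda^n+O(1).$$
By (5.9), after increasing $n_0$,
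$$\Psi_n(p_k)\le-\tfrac\eta2\Lambda^k,\qquad\Psi_n(p_n)\ge\tfrac\eta2\Lambda^n,\qquad\Psi_n(p_n)-\Psi_n(p_n')\ge\varepsilon\Lambda^n-O(\Lambda^{n/2}). \tag{5.10}$$

Choose $L\ge\eta$ with $d(o,p_k)\le L\Lambda^k$ for all $k\ge0$, and put $\theta:=\eta/(4L)$. Then
$$\Psi_n(p_k)+\theta\,d(p_k,p_n)\le-\tfrac\eta2\Lambda^k+\tfrac\eta4(\Lambda^k+\Lambda^n)\le\Psi_n(p_n).$$
For $y\in\overline B(o,1)$ and $n_0$ large,
$$\Psi_n(y)+\theta\,d(y,p_n)\le1+\theta+\tfrac\eta4\Lambda^n\le\Psi_n(p_n).$$
For $n_0$ large, (5.10) also gives $\Psi_n(p_n)-\Psi_n(p_n')\ge(1-\theta^2/2)\,d(p_n,p_n')$.

Lemma 5.1 now shows that $p_n=P_{C_{i_n}}(x_n)$ for every $n\ge n_0$. Since $x_{n+1}=[x_n,p_n]_\alpha$, the sequence $\{x_n\}_{n\ge n_0}$ is an orbit of Algorithm 1.1. By (5.5),
$$d(x_n,C_{i_n})\ge\frac{\ell+\ell'}\alpha\Lambda^n-O(1).$$

**Step 6: the intersection is bounded.** By (5.2), there is $\omega\in(0,(\pi-\delta)/2)$ with $\cot\omega<\mu_0$. The functions
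$$F_i(X):=\inf_{t\in\mathbb R}\{d(X,\exp_otE_i)-t\sin\omega\}$$
have the form (2.7). So they are convex and $1$-Lipschitz, and they vanish at $o$. For $s\in\mathbb R$ and $s'\ge0$,
$$\inf_t\Big\{\sqrt{(s-t)^2+s'^2}-t\sin\omega\Big\}=s'\cos\omega-s\sin\omega. \tag{5.11}$$
For $k\equiv i$, relations (5.6), (5.7) and (5.11) give
$$F_i(\xi_k(\varepsilon))\le-\Lambda^k(b+\varepsilon\sin\phi)(\mu_0-\cot\omega)\sin\omega .$$
By (5.9), for $n_0$ large we have $F_i\le1$ on $A_i$, and hence on $C_{i+1}$.

On the other hand, (2.4) and (5.11) give
$$F_i(\exp_oY)\ge\|Y\|\sin\big(\angle(Y,E_i)-\omega\big).$$
Since $\angle(E_0,E_1)=\pi-\delta$, one of the angles $\angle(Y,E_i)$ lies in $[(\pi-\delta)/2,\pi]$. On this interval, $\sin(\cdot-\omega)$ has a positive minimum. Hence $C_1\cap C_2$ is bounded. It contains $\overline B(o,1)$, and the proof is complete. ∎

For instance, on $3\times3$ matrices the algorithm can diverge for every $\alpha>3/2$. The bound in Theorem 5.3 equals $4/3+O(N^{-2})$. Outside the class of symmetric spaces, large dimension is not needed.

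**Theorem 5.4.** *For every $\alpha\in(4/3,2]$, the conclusion of Theorem 5.3 holds on some three-dimensional Hadamard manifold of bounded curvature.*

*Proof.* We glue two products along a flat plane, with their line factors at a small angle. This is the device familiar from nonpositively curved graph manifolds; compare [8].

Choose $\delta\in(0,\pi/3]$ with $1+1/(1+2\cos\delta)<\alpha$, and orthonormal bases $(E_i,W_i)$ of $\mathbb R^2$ satisfying (5.1). Step 1 above is unchanged. Let $f$ be a smooth convex function with $f(r)=1$ for $r\le1$ and $f(r)=e^{r-2}$ for $r\ge3$. On $M:=\{(r,w)\in\mathbb R\times\mathbb R^2\}$ take the metric
$$dr^2+\|dw\|^2+(f(r)^2-1)\langle W_0,dw\rangle^2+(f(-r)^2-1)\langle W_1,dw\rangle^2 .$$
It dominates the Euclidean metric, so it is complete. Locally it is the product of a line and a surface $dr^2+f(r)^2du^2$, whose curvature $-f''/f$ is bounded and nonpositive. Thus $M$ is a Hadamard manifold. Let $o$ be its origin.

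The plane $r=0$ is totally geodesic. Hence $M_i:=\{(-1)^ir\ge0\}$ is convex. It splits as $\mathbb RE_i\times\Sigma$, where $\Sigma$ is the half $r\ge0$ of the surface above. Let $\Phi(u,r)$ be the point of $\Sigma$ with coordinates $(u,r)$. Then (5.6), with a single factor and $c_B=1$, defines the geodesics
$$\xi_n(t)=\big((-1)^nt\Lambda^n\sin\phi,\ H_n-t\Lambda^n\cos\phi\,E_n\big).$$

Put $\sigma(r):=\int_0^r\sqrt{1-f^{-2}}$. This function vanishes for $r\le1$ and equals $r+O(1)$ for $r\ge0$. The function $u+\sigma(r)$ has unit gradient on $\Sigma$, which proves (5.7).

In the coordinates $(u,e^{2-r})$, the region $r\ge3$ of $\Sigma$ is a strip of the Poincaré half-plane. Let $h_u$ be the distance to the complement in $\Sigma$ of the open half-disc with centre $(u,0)$ and radius $e^{-1}$. That complement is convex, and (5.8) holds.

Define $v_n$ and $x_n$ as before. By (5.4),
$$x_{n+1}=\big((-1)^{n+1}\ell'\Lambda^n\sin(\phi+\delta),\ H_n-\ell'\Lambda^n\cos(\phi+\delta)E_{n+1}\big).$$
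This gives the equalities in (5.5). By (5.3), the function
$$G_n(r,w):=\langle D_n,w\rangle-\sin\phi\ \sigma((-1)^nr)+\sin(\phi+\delta)\,\sigma((-1)^{n+1}r)$$
has unit gradient on $M$, and $G_n(x_{n+1})-G_n(x_n)=(\ell+\ell')\Lambda^n+O(1)$. This gives the inequality in (5.5).

Steps 4–6 use only Step 1, the splittings of $M_i$, relations (5.5)–(5.8) and the angle $\angle(E_0,E_1)=\pi-\delta$. They therefore apply without change. ∎

With three sets, no over-relaxation is safe.

**Example 5.5.** *For every $\alpha>1$ there are three geodesic segments in $\mathbb P_2$, with a common endpoint, for which Algorithm 1.1 has an orbit of period three.*

After rescaling, $\mathbb P_2$ is the product of the Poincaré plane $\mathbb H=\{(t_1,t_2):t_2>0\}$ and a line with coordinate $u$. Let $\lambda:=1/\alpha$, and let $h:=-\log t_2$ be the Busemann function of the upward vertical direction. Along the unit speed geodesic $c(s):=(\tanh s,1/\cosh s)$ we have $h(c(s))=\log\cosh s$.

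Choose $R>0$ with $\tanh R>2\lambda-1$, and put
$$a_1:=c(-R-\lambda L),\qquad a_2:=c(-R+(1-\lambda)L).$$
Then $h(a_2)-h(a_1)=(1-2\lambda)L+O(1)$ as $L\to\infty$. Fix $L$ so large that
$$-L\tanh R<h(a_2)-h(a_1). \tag{5.12}$$
Let $a_0$ lie vertically above $a_2$. With indices modulo $3$, let $s_j$ be the derivative of $t\mapsto h([a_j,a_{j+1}]_t)$ at $t=\lambda$. Then
$$s_0\le d(a_0,a_1),\qquad s_1=-L\tanh R,\qquad s_2=-d(a_2,a_0).$$
As $a_0$ rises to infinity, $d(a_0,a_1)-d(a_0,a_2)\to h(a_1)-h(a_2)$. By (5.12), we can fix $a_0$ so that $s_0+s_1+s_2<0$. Hence there are real numbers $u_0,u_1,u_2$ with $s_j+u_{j+1}-u_j<0$ for every $j$.

Put $x_j:=(a_j,u_j)$ and $p_j:=[x_j,x_{j+1}]_\lambda$. At $p_j$, the function $h+u$ has a positive derivative in the direction of $x_j$. Let $z:=((0,e^T),-T)$. As $T\to\infty$, the unit vector at $p_j$ pointing to $z$ tends to $-\nabla(h+u)/\sqrt2$. So for large $T$,
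$$\langle\exp_{p_j}^{-1}x_j,\exp_{p_j}^{-1}z\rangle<0,\qquad j=0,1,2 .$$
By Proposition 2.2, $p_j$ is the projection of $x_j$ onto $C_{j+1}:=[p_j,z]$. Since $x_{j+1}=[x_j,p_j]_\alpha$, the algorithm cycles through $x_0,x_1,x_2$. ∎

Some step of this cycle does not decrease the distance to $z$. By (2.2), the same step with any larger parameter increases it. Thus Fejér monotonicity can fail for every parameter greater than $1$.

*Proof of Theorem 1.2.* Clearly (i) implies (ii) and (iii).

Assume (iv). For $\alpha\le1$ the argument is the usual one. By (2.2) and (2.6),
$$d^2(x_{n+1},z)\le d^2(x_n,z)-\alpha(2-\alpha)\,d^2(x_n,C_{i_n})\qquad\forall z\in C .$$
So the steps tend to zero, every cluster point lies in $C$, and Fejér monotonicity gives convergence. For $m=2$ and $1<\alpha\le4/3$, apply Theorem 3.4(i). Thus (iv) implies (i).

Now suppose that (iv) fails. If $\alpha\ge2$, take every $C_i$ equal to $\{z\}$; then $d(x_n,z)=(\alpha-1)^nd(x_0,z)$. If $m=2$ and $4/3<\alpha<2$, use Theorem 5.3 with $N$ large, and Theorem 5.4. If $m\ge3$ and $\alpha>1$, use Example 5.5 with $C_i=\mathbb P_2$ for $i>3$, and note that $\dim\mathbb P_2=3$. In every case both (ii) and (iii) fail. ∎

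**Remark 5.6.** Two questions are not settled here. For a fixed $N\ge3$, we do not determine which parameters between $4/3$ and $1+1/(1+2\cos(\pi/N))$ are admissible for two sets on $\mathbb P_N$. We also do not know whether the iterates can escape to infinity for $1<\alpha\le4/3$ when $C$ is unbounded, outside the cases covered by Theorems 3.4(iii) and 4.1(i).
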